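# Sharp Thresholds for the Asymptotic Independence of *k* Nearest Neighbors in Virtual Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual statistics are computed from the $k$ arrivals nearest a time of interest, pooled over $n$ simulation replications. Lin, Nelson, and Pei (2019) assert that these neighbors are asymptotically independent whenever $k/n\to0$. We show that this is false, and we find exactly how fast $k$ may grow in several standard queues. Independence is measured by the total variation distance to neighbors drawn from independent observations. For waiting times in an initially empty first-in, first-out $M(t)/G/1$ queue with arrival rate bounded above and away from zero, the threshold is $n/\sqrt{\log n}$ for exponential service and $\sqrt n$ for deterministic service. We also find it for every gamma service distribution, and every power of $n$ strictly between $1/2$ and $1$ occurs. In the stationary $M/G/1$ queue, no service distribution allows more than $n/\sqrt{\log n}$. These results follow from general upper and lower bounds for Markovian outputs with bounded conditional arrival rates.

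**Keywords:** Simulation, Statistical Analysis • Poisson Process Approximation • Queues: Nonstationary

## 1. Introduction

Simulation output analysis usually obtains independent data by reducing each replication to a single number. When whole sample paths are retained and pooled, independence is no longer automatic, and one must ask whether methods designed for independent observations still apply.

This paper studies that question for *virtual performance*, such as the waiting time of a customer conditional on an arrival at time $\tau_0$. Smith and Nelson (2015) estimate it by averaging over a time bucket. Lin et al. (2019) instead superpose $n$ replications and use the $k$ arrivals nearest $\tau_0$, and Lin and Nelson (2017) treat variances and derivatives. Theorem 1 of Lin et al. (2019) states that the $k$ nearest neighbors ($k$nn) are asymptotically independent if $k/n\to0$, and they use it to import a consistency theorem of Devroye (1981). Such a principle is valuable because it transfers every limit in distribution for independent data at once.

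We determine how far the principle can be taken. Consider an initially empty first-in, first-out (FIFO) single-server queue with Poisson arrivals, whose time-varying rate is bounded above and away from zero. We prove that the arrival and waiting times of the neighbors are asymptotically indistinguishable from those obtained from independent observations *if and only if* $k/k_n^\ast\to0$, with $k_n^\ast$ as in Table 1. If $k/k_n^\ast\to\infty$, the two can be distinguished with probability tending to one.

**Table 1.** Independence Thresholds for the Initially Empty $M(t)/G/1$ Queue

| Service distribution | $k_n^\ast$ |
|---|---|
| Gamma, shape $0<\alpha<1/2$ | $n^{1/(2-2\alpha)}$ |
| Gamma, shape $\alpha=1/2$ | $n/\log n$ |
| Gamma, shape $1/2<\alpha\le1$ (including exponential) | $n/\sqrt{\log n}$ |
| Gamma, shape $\alpha>1$ (including Erlang) | $n/(\log n)^{1/(1+\alpha)}$ |
| Deterministic | $\sqrt n$ |

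Thus $k/n\to0$ is insufficient even for the $M/M/1$ queue. Yet in that queue independence persists far beyond $k=\sqrt n$, where replications begin to contribute more than one neighbor.

Section 2 separates two meanings of independence and reviews related work, and Section 3 defines the problem. We prove the general bounds in Section 4 and derive the thresholds in Section 5. Sections 6 and 7 give practical implications and conclusions.

## 2. Issues in Defining Asymptotic Independence

The formal assertion in theorem 1 of Lin et al. (2019) is that the neighbors come from distinct replications with probability tending to one. With Poisson arrivals, the replication labels of the superposed arrivals are independent and uniform on $\{1,\ldots,n\}$. Given at least $k$ arrivals, the probability of distinct labels is therefore
$$\prod_{\ell=1}^{k-1}(1-\ell/n),$$
which tends to one only if $k=o(\sqrt n)$. Their argument shows that any *given* contributing replication is unlikely to contribute twice, but there are about $k$ such replications.

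Their remark 3 describes a weaker and more useful property: the neighbors should behave as they would if the underlying observations were independent. Because a $k$nn statistic does not use the labels, dependent pairs do no harm if they cannot be recognized among the other neighbors. This is the property we study.

It is a question about Poisson approximation of superposed point processes, a subject that goes back to Grigelionis (1963). General total variation bounds, such as those of Chen and Xia (2011), have order $k^2/n$ in our setting and so stop at $k=\sqrt n$. Their sharper bounds concern counts or a weaker Wasserstein metric. We use the method of expanding convolution powers and smoothing each term, due to Kerstan and developed by Roos (2003, 2010).

Dependence hidden by missing labels also arises in the *broken sample problem*. Bai and Hsing (2005) and Jiao et al. (2025) characterize when unmatched pairs can be detected, in terms of the $\chi^2$-information and maximal correlation of a pair. Han and Niles-Weed (2024) show that noise can move a birthday threshold from $\sqrt n$ to order $n$ in a finite de Finetti theorem. Our criterion is also of $\chi^2$ type. Here, however, the dependent groups have random sizes and contain a vanishing fraction of the data, and in our queues the $\chi^2$ quantity is infinite. The thresholds depend on how fast a truncated version diverges.

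## 3. Problem and Method

One replication produces arrival times $0<t_1<\cdots<t_M\le T$ and real outputs $Y_1,\ldots,Y_M$. Let $X_i=(t_i,Y_i)$, and write the mean measure of these points as
$$\nu(dt,dy)=\lambda(t)\,dt\,F_t(dy),$$
so that $F_t$ is the distribution of virtual performance at time $t$. Throughout, $0<\lambda_L\le\lambda(t)\le\lambda_U<\infty$, and $\tau_0\in(0,T)$ is fixed.

We compare the superposition of $n$ independent replications with a Poisson process of mean measure $n\nu$. The latter is a sample of Poisson size whose members are independent and have the correct joint distribution of time and output. From either data set, list the $k$ points whose times are nearest $\tau_0$, or all points if there are fewer than $k$. Let $\Delta_{n,k}$ be the total variation distance between the distributions of the two lists. The neighbors are *asymptotically independent* if $\Delta_{n,k}\to0$. A shorter list is a function of a longer one, so $\Delta_{n,k}$ is nondecreasing in $k$.

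We use two assumptions.

**(A)** Given $X_1,\ldots,X_i$, the probability of another arrival in $(t_i,t_i+w]$ is at most $\lambda_Uw$, for all $i\ge 1$ and $w>0$.

**(B)** The sequence $X_1,X_2,\ldots$ is a Markov chain, killed after its last point, whose transition kernel does not depend on $i$.

Because time is part of the state, (B) permits nonstationarity. By Lindley's recursion, waiting times in the FIFO $M(t)/G/1$ queue satisfy both assumptions.

Consider the window $\mathcal X=[\tau_0-w/2,\tau_0+w/2]\times\mathbb R$. We always take $w$ small enough that its times lie in $(0,T]$ and $\kappa\equiv\lambda_Uw\le1/4$. From now on $\nu$ is restricted to $\mathcal X$, and $X_1,\ldots,X_N$ are the points of one replication in $\mathcal X$, in time order. Thus $\mathrm E[N]=\nu(\mathcal X)\le\kappa$. Under (A),
$$\Pr\{N\ge i+\ell\mid X_1,\ldots,X_i\}\le\kappa^\ell\quad\text{on }\{N\ge i\}. \tag{1}$$

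Let $\pi$ be the mean measure of the *consecutive pairs* $(X_i,X_{i+1})$, $i<N$. Let $q=d\pi/d(\nu\otimes\nu)$, with $q=\infty$ on a $\nu\otimes\nu$-null set carrying the singular part of $\pi$. We take $q(x,x')=0$ unless $x$ is strictly earlier than $x'$. The key quantity is
$$H_n(w)=\int\min\{q,n\}\,d\pi. \tag{2}$$
Finally, let $d_n(w)$ be the total variation distance between the superposition and the Poisson process when both are restricted to $\mathcal X$.

## 4. Asymptotic Properties of the *k* Nearest Neighbors

We first reduce the problem to a fixed window, then establish two convolution inequalities, and finally bound $d_n(w)$ on both sides by $H_n(w)$.

**Lemma 1.** *When both windows below are admissible,*
$$d_n\!\left(\frac{k}{2n\lambda_U}\right)-e^{-k/6}\le\Delta_{n,k}\le d_n\!\left(\frac{2k}{n\lambda_L}\right)+e^{-k/4}.$$

**Proof.** In the larger window the Poisson count has mean at least $2k$. By the Chernoff bound, it is less than $k$ with probability at most $e^{-k/4}$. Couple the restricted processes optimally. If they agree and have at least $k$ points, the lists agree.

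In the smaller window the Poisson count has mean at most $k/2$, so it reaches $k$ with probability at most $e^{-k/6}$. Couple the lists optimally. If they agree and this count is less than $k$, the common list contains every point of either process in the window. □

We work with finite signed measures on finite point configurations in $\mathcal X$. Multiplication is convolution, which corresponds to superposition, and $1$ denotes the unit mass at the empty configuration. The variation norm $\|\cdot\|$ is submultiplicative. Let $P$ be the distribution of one replication in the window, and let $Q^m$ be the Poisson distribution with mean measure $m\nu$, for real $m\ge0$. Then $d_n(w)=\frac12\|P^n-Q^n\|$.

Let $e_x$ be the unit mass at the configuration $\{x\}$, and put $u_x=e_x-1$. Expanding $P=\mathrm E\prod_{i\le N}(1+u_{X_i})$ gives
$$P=1+\int u_x\,\nu(dx)+R(P),\qquad R(P)=\sum_{j\ge2}\int u_{x_1}\cdots u_{x_j}\,d\rho_j, \tag{3}$$
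where $\rho_j$ is the mean measure of all $j$-tuples of points in increasing time order. The series converges absolutely if $\mathrm E[3^N]<\infty$, which (1) guarantees. Below, $\|\cdot\|_p$ is the $L^p$ norm for the appropriate power of $\nu$.

**Lemma 2.** *Suppose that $\mathrm E[3^N]<\infty$ and that each $\rho_j$, $j\ge2$, has a density $r_j\in L^2(\nu^j)$. Then, for $m>0$,*
$$m^2\|Q^mR(P)\|^2\le\sum_{j\ge2}m^{2-j}\|r_j\|_2^2 .$$
*This also holds if $P$ has a mean measure other than $\nu$.*

**Proof.** Let $\eta$ have distribution $Q^m$. Expand the product $u_{x_1}\cdots u_{x_j}$ and apply the multivariate Mecke formula. The $j$th term of $Q^mR(P)$ then has density $m^{-j}I_j(r_j)$ with respect to $Q^m$, where
$$I_j(r)=\sum_{J\subseteq\{1,\ldots,j\}}(-1)^{j-|J|}\iint r(x)\,\eta^{(|J|)}(dx_J)\,(m\nu)^{j-|J|}(dx_{J^c})$$
and $\eta^{(\ell)}$ counts $\ell$-tuples of distinct points. This is the multiple Wiener–Itô integral. Such integrals have mean zero, are orthogonal for different $j$, and satisfy $\mathrm E[I_j(r)^2]=j!\,m^j\|\tilde r\|_2^2$, where $\tilde r$ is the symmetrization of $r$ (Last and Penrose 2017, chapters 4 and 12).

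Because $r_j$ is supported on tuples in increasing time order, $j!\|\tilde r_j\|_2^2=\|r_j\|_2^2$. Bounding the $L^1(Q^m)$ norm of the total density by its $L^2(Q^m)$ norm proves the claim. □

For $Q$ itself, $r_j$ is the indicator of increasing time order, so $\|r_j\|_2^2\le\kappa^j/j!$. Hence
$$m\|Q^mR(Q)\|\le\kappa\qquad(m\ge1). \tag{4}$$
Because $P$ and $Q$ have the same mean measure, $P-Q=R(P)-R(Q)$.

The next lemma shows that it suffices to hide *one* replication in a Poisson background.

**Lemma 3.** *Let $\epsilon=\sup_{1\le m\le n}m\|Q^m(P-Q)\|$. Then $d_n(w)\le2e\max\{8\kappa,2\epsilon\}$.*

**Proof.** Put $\epsilon'=\max\{8\kappa,2\epsilon\}$. Both $P$ and $Q$ give mass at least $1-\kappa$ to the empty configuration, so $\|P-Q\|\le4\kappa$. Using this for $m\le2$, and $m\le2(m-1)$ for $m\ge2$, we get $m\|Q^{m-1}(P-Q)\|\le\epsilon'$ for $1\le m\le n$. The binomial theorem gives
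$$\|P^n-Q^n\|\le\sum_{s=1}^n\binom ns\big\|Q^{n/s-1}(P-Q)\big\|^s\le\sum_{s\ge1}\frac{(s\epsilon')^s}{s!}\le\epsilon'\sum_{s\ge1}(e\epsilon')^{s-1}.$$
If $2e\epsilon'\le1$, this is at most $2\epsilon'$. Otherwise the claim is trivial. □

**Theorem 1.** *Write $H=H_n(w)$. Under (A),*
$$d_n(w)\ge\frac{H}{H+324}-\kappa^2. \tag{5}$$
*Under (A) and (B), there is an absolute constant $C$ such that*
$$d_n(w)\le C\big(\kappa+\sqrt H\big). \tag{6}$$
*In particular, if both assumptions hold and $w=w_n\to0$, then $d_n(w)\to0$ if and only if $H_n(w)\to0$.*

**Proof.** *Upper bound.* Within the window the points form a Markov chain, killed on leaving it. Its kernel $K$ satisfies
$$K(x,\mathcal X)\le\kappa,\qquad \nu K\le\nu,\qquad \pi(dx,dx')=\nu(dx)K(x,dx').$$
Statements about $x$ are understood to hold $\nu$-almost everywhere.

Fix $m\in[1,n]$. At the first $i$ with $q(X_i,X_{i+1})>m$, delete $X_{i+1},\ldots,X_N$. The remaining points have some distribution $P'$ and mean measure $\nu'\le\nu$. They form a Markov chain with kernel
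$$K'(x,dx')=q'(x,x')\,\nu(dx'),\qquad q'=q\,\mathbf 1\{q\le m\}.$$
Let $\beta=\pi\{q>m\}$. By (2), $m\beta\le H$ and $\|q'\|_2^2\le H$. A deletion occurs with probability at most $\beta$, and by (1) the expected number of deleted points is at most $4\beta/3$. Equation (3) therefore gives
$$m\|R(P)-R(P')\|\le m\,(2\beta+8\beta/3)\le5H. \tag{7}$$

Define $\gamma(\cdot,x')=\sum_{\ell\ge0}(K')^\ell q'(\cdot,x')$, the density of the kernel $\sum_{\ell\ge1}(K')^\ell$. By the Markov property, the tuple densities of $P'$ satisfy
$$r_j(x_1,\ldots,x_j)\le\gamma(x_1,x_2)\cdots\gamma(x_{j-1},x_j).$$
We have $\gamma\le4m/3$ and $\int\gamma(x,x')\,\nu(dx')\le1/3$, so $\int\gamma(x,x')^2\,\nu(dx')\le m/2$.

Next, $(K'f)^2\le\kappa K'(f^2)$ and $\nu K'\le\nu$, so $K'$ has operator norm at most $\sqrt\kappa\le1/2$ on $L^2(\nu)$. Thus $\|\gamma\|_2^2\le4\|q'\|_2^2\le4H$. Integrating out $x_j,\ldots,x_3$ in turn yields
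$$\|r_j\|_2^2\le4H(m/2)^{j-2}.$$
Lemma 2 now gives $m\|Q^mR(P')\|\le\sqrt{8H}$. Together with (4) and (7), this shows that $\epsilon\le5H+\sqrt{8H}+\kappa$. Lemma 3 proves (6) when $H\le1$, and (6) is trivial when $H>1$.

*Lower bound.* Put $h=\min\{q,n\}/n$. Then $0\le h\le1$, $n\int h\,d\pi=H$, and $n^2\|h\|_2^2\le H$. For a configuration $\eta$, regarded as a counting measure, define
$$U(\eta)=\iint h\,d(\eta-n\nu)\,d(\eta-n\nu).$$
For the Poisson process $\Pi$ this is $I_2(h)$, because $h$ vanishes on the diagonal. Hence $U(\Pi)$ has mean zero and variance $n^2\|h\|_2^2\le H$.

Let $\xi_1,\ldots,\xi_n$ be the replications in the window, and let $A_j$ be the sum of $h$ over the consecutive pairs of $\xi_j$. Define
$$\bar h(x)=\int[h(x,x')+h(x',x)]\,\nu(dx'),\qquad B_{j\ell}=\iint h\,d(\xi_j-\nu)\,d(\xi_\ell-\nu).$$
Expanding $U$ and discarding nonnegative terms gives
$$U\Big(\sum_j\xi_j\Big)\ge U'\equiv\sum_jA_j-\sum_j\int\bar h\,d\xi_j+\sum_{j\ne\ell}B_{j\ell}.$$
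By (1), $\pi(\mathcal X^2)\le\kappa^2$. Therefore
$$\mathrm E[U']=H-2\iint\min\{q,n\}\,d\nu\,d\nu\ge H-2\kappa^2.$$

To bound the variance, note that (1) implies $\mathrm E[2^{N-i}\mid X_1,\ldots,X_i]\le3/2$. For any $f\in L^2(\nu)$, the Cauchy–Schwarz inequality then gives
$$\mathrm E\Big[\Big(\sum_{i\le N}f(X_i)\Big)^2\Big]\le2\,\mathrm E\sum_{i\le N}2^{N-i}f(X_i)^2\le3\|f\|_2^2. \tag{8}$$
We treat the three sums in $U'$ separately.

- Because $h\le1$, we have $A_1^2\le A_1+2\sum_{i<N}h(X_i,X_{i+1})(N-i-1)$. By (1), $\mathrm E[A_1^2]\le2\mathrm E[A_1]$. The first sum has variance at most $2H$.
- We have $\|\bar h\|_2^2\le4\kappa\|h\|_2^2\le\|h\|_2^2$. By (8), the second sum has variance at most $3H$.
- Applying (8) in each variable gives $\mathrm E[B_{j\ell}^2]\le9\|h\|_2^2$. Terms with different unordered index pairs are uncorrelated. The third sum has variance at most $\binom n2\cdot36\|h\|_2^2\le18H$.

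Couple the replications and $\Pi$ so that $\sum_j\xi_j=\Pi$ with probability $1-d_n(w)$. On that event, $D\equiv U'-U(\Pi)\le0$. The standard deviation of $D$ is at most $(\sqrt2+\sqrt3+\sqrt{18}+1)\sqrt H\le9\sqrt H$. If $H\ge4\kappa^2$, then $\mathrm E[D]\ge H/2$, and Cantelli's inequality gives
$$d_n(w)\ge\Pr\{D>0\}\ge\frac{H^2/4}{H^2/4+81H}=\frac H{H+324}.$$
If $H<4\kappa^2$, the right side of (5) is negative. □

The same lemmas show that the original condition $k/n\to0$ does suffice for suitable discrete outputs. Neither (A) nor (B) is needed, so overtaking is allowed.

**Theorem 2.** *Suppose that the arrival times can be realized as a subset of a Poisson process of rate $\lambda_U$. Suppose also that the outputs take finitely many values, each with $F_t$-probability at least $p>0$ for $t$ near $\tau_0$. Then $\Delta_{n,k}\le Ck/n+e^{-k/4}$, where $C$ does not depend on $n$ or $k$.*

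**Proof.** Put $\theta=\lambda_U/(p\lambda_L)$. In a small window, the time marginal of $\rho_j$ has density at most $\lambda_U^j$, so $r_j\le\theta^j$ and $\|r_j\|_2^2\le(\theta^2\kappa)^j/j!$. When $\theta^2\kappa\le1$, Lemma 2 and (4) give $\epsilon\le(\theta^2+1)\kappa$. Lemmas 1 and 3 prove the bound for small $k/n$, and increasing $C$ covers the remaining cases. □

## 5. Thresholds for Virtual Waiting Time

Now let $Y_i$ be the waiting time before service in a FIFO $M(t)/G/1$ queue. Service times are independent copies of $S>0$ and are independent of the arrivals. Because arrivals are Poisson, $F_t$ is the distribution of the workload $W(t)$.

Write $\Lambda(t)=\int_0^t\lambda(s)\,ds$ and $L=\log n$. The positive constants $c$ and $C$ depend only on the model and $\tau_0$, and may change from line to line. The symbol $\asymp$ means that a ratio lies between two such constants.

For gamma service with shape $\alpha$, choose the time unit so that $S$ has density $g_\alpha(s)=s^{\alpha-1}e^{-s}/\Gamma(\alpha)$. Put
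$$b=\frac{\alpha}{1+\alpha},\qquad a(t)=(1+\alpha)\,\alpha^{-b}\,\Lambda(t)^{1-b}.$$

**Lemma 4.** *In the initially empty queue with gamma service, $W(t)$ has an atom at zero of mass at least $e^{-\lambda_UT}$ and a density $f_t$ on $(0,\infty)$. Uniformly in $t\in[\tau_0/2,T]$, we have $f_t(y)\ge c$ for $0<y\le1$ and*
$$f_t(y)\asymp y^{b/2-1}\exp\{-y+a(t)y^b\}\qquad(y\ge1).$$

The proof appears in the appendix.

**Lemma 5.** *For each queue in Table 1, all sufficiently large $n$, and all sufficiently small $w$,*
$$c\min\{z,z^2\}\le H_n(w)\le C\max\{z,z^2\},\qquad z=nw/k_n^\ast.$$

**Proof.** First suppose that $S$ equals a constant $s_0>w$. Consecutive points $(t,y)$ and $(t',y')$ in the window satisfy $t'+y'=t+y+s_0$. Each service starts at an arrival time plus an integer multiple of $s_0$, so $t+y$ has no atoms under $\nu$. Thus $\pi$ is singular with respect to $\nu\otimes\nu$, and $H_n(w)=n\pi(\mathcal X^2)\asymp nw^2=z^2$.

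Now consider gamma service, with $w\le\min\{1,\tau_0\}$. For $t<t'$ in the window, put $\delta=t'-t$. Lindley's recursion, $y'=(y+S-\delta)^+$, gives
$$q=e^{-\Lambda(t')+\Lambda(t)}\,\frac{g_\alpha(y'+\delta-y)}{f_{t'}(y')}\qquad(y'>0),$$
and $q\le e^{\lambda_UT}$ when $y'=0$. Consequently,
$$c\iint_{t<t'}J\,dt\,dt'\le H_n(w)\le Cw^2+C\iint_{t<t'}J\,dt\,dt', \tag{9}$$
where, with $S$ independent of $W=W(t)$,
$$J=\mathrm E\left[\min\Big\{n,\frac{g_\alpha(S)}{f_{t'}(W+S-\delta)}\Big\};\ W+S>\delta\right].$$

Lemma 4 implies that $f_t(y)\ge ce^{-y}/(1+y)$ for $y>0$ and that $f_t(y)\le Ce^{-y/2}$ for $y\ge1$. Because $a(t')-a(t)\asymp\delta$, it also implies that, for $y\ge2$,
$$\frac{f_{t'}(y+s-\delta)}{f_t(y)}\ \begin{cases}\ge c\,e^{c\delta y^b}e^{-s}/(1+s),&s>0,\\[2pt] \le C\,e^{C\delta y^b},&0<s\le1.\end{cases} \tag{10}$$

*Upper estimates.* Let $V=S^{\alpha-1}(1+S)$ and $\psi(x)=\mathrm E\min\{x,V\}$. On $\{W<2\}$ the ratio in $J$ is at most $CV$. Applying (10) on $\{W\ge2\}$ gives
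$$J\le C\psi(n)+C\int_2^\infty\mathrm E\min\big\{ne^{-y/2},\,Ve^{-c\delta y^b}\big\}\,dy. \tag{11}$$
The range $y>2L$ contributes at most a constant. For $\alpha\le1/2$, we have $\Pr\{V>x\}\le Cx^{-\alpha/(1-\alpha)}$. There are three cases.

- If $\alpha<1/2$, put $\sigma=(1-2\alpha)/(1-\alpha)$. Then $\psi(x)\le Cx^\sigma$ for all $x>0$. The integrand in (11) is at most $\psi(ne^{-y/2})$, so $H_n(w)\le Cw^2n^\sigma$.
- If $\alpha=1/2$, then $\psi(n)\le CL$, so $H_n(w)\le Cw^2L^2$.
- If $\alpha>1/2$, then $\mathrm E[V]<\infty$, so $J\le C+C\int_0^{2L}e^{-c\delta y^b}dy$. The integral of $e^{-c\delta y^b}$ over $t<t'$ is at most $C\min\{w^2,wy^{-b}\}$. Hence $H_n(w)\le C\min\{w^2L,\,wL^{1-b}\}$.

*Lower estimates.* Using (10) and $f_t(y)\ge ce^{-2y}$, we obtain
$$J\ge c\int_2^\infty\!\!\int_0^1s^{\alpha-1}\min\big\{ne^{-2y},\,s^{\alpha-1}e^{-C\delta y^b}\big\}\,ds\,dy.$$
If $\alpha<1/2$, retain only $2\le y\le3$ and $s\le n^{-1/(1-\alpha)}$. The minimum is then at least $cn$, so $J\ge cn^\sigma$ and $H_n(w)\ge cw^2n^\sigma$.

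If $\alpha\ge1/2$, suppose that $\delta\le L^{-b}$, and retain $2\le y\le L/4$ and $1/n\le s\le1$. In this range $ne^{-2y}\ge\sqrt n\ge s^{\alpha-1}$ and $\delta y^b\le1$. Therefore
$$J\ge cL\int_{1/n}^1s^{2\alpha-2}\,ds,$$
which is at least $cL^2$ for $\alpha=1/2$ and at least $cL$ for $\alpha>1/2$. The pairs $t<t'$ with $\delta\le L^{-b}$ have area at least $cw\min\{w,L^{-b}\}$.

Combining these estimates with (9) gives
$$\begin{aligned}
&H_n(w)\asymp w^2n^\sigma, &&\alpha<1/2,\\
&c\min\{w^2L^2,\,wL^{5/3}\}\le H_n(w)\le Cw^2L^2, &&\alpha=1/2,\\
&H_n(w)\asymp\min\{w^2L,\,wL^{1/(1+\alpha)}\}, &&\alpha>1/2.
\end{aligned}$$
In these three cases, $z$ equals $wn^{\sigma/2}$, $wL$, and $wL^{\min\{1/2,\,1/(1+\alpha)\}}$, respectively. The lemma follows. □

**Theorem 3.** *Consider the initially empty FIFO $M(t)/G/1$ queue with $\lambda_L\le\lambda(t)\le\lambda_U$ and gamma or deterministic service. Let $k_n^\ast$ be as in Table 1. For any sequence $k=k(n)$,*
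$$\Delta_{n,k}\to0\quad\text{if and only if}\quad k/k_n^\ast\to0.$$
*If $k/k_n^\ast\to\infty$, then $\Delta_{n,k}\to1$.*

**Proof.** Suppose that $k/k_n^\ast\to0$. By monotonicity in $k$, we may assume that $k\to\infty$. For $w=2k/(n\lambda_L)$, Lemma 5 gives $H_n(w)\to0$. Inequality (6) and Lemma 1 then give $\Delta_{n,k}\to0$.

Conversely, suppose that $k/k_n^\ast\ge\theta>0$ along a subsequence. By monotonicity, we may replace $k$ with $\lfloor\theta k_n^\ast\rfloor$, which tends to infinity and is $o(n)$. Take $w=k/(2n\lambda_U)$. Lemmas 1 and 5 and inequality (5) give, along that subsequence,
$$\liminf\Delta_{n,k}\ge\frac{c\min\{\theta,\theta^2\}}{c\min\{\theta,\theta^2\}+324}.$$
The right side is positive and tends to one as $\theta\to\infty$. □

The logarithmic loss is not caused by nonstationarity. In steady state it occurs for every service distribution.

**Theorem 4.** *Consider a FIFO $M/G/1$ queue with $S>0$ and load $\varrho<1$, started with its stationary workload.*

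(a) *For every service distribution, $\Delta_{n,k}\to0$ requires $k\sqrt{\log n}/n\to0$. If $k\sqrt{\log n}/n\to\infty$, then $\Delta_{n,k}\to1$.*

(b) *For exponential service, $k\sqrt{\log n}/n\to0$ is also sufficient.*

**Proof.** Let $\bar F(y)=\Pr\{W\ge y\}$ for the stationary workload $W$. By the Pollaczek–Khinchine formula, $W$ has no atoms in $(0,\infty)$, and $\Pr\{W>0\}=\varrho$. Take $w$ small enough that $\Pr\{S\ge w\}\ge1/2$.

For $x=(t,y)\in\mathcal X$ with $t\le\tau_0$ and $y>0$, let $\mathcal A_x=\{(t',y')\in\mathcal X:y'\ge y\}$. Lindley's recursion gives $K(x,\mathcal A_x)\ge c_1w$ for some $c_1>0$, whereas $\nu(\mathcal A_x)=\lambda w\bar F(y)$. The part of $\mathcal A_x$ on which $q(x,\cdot)\le c_1/(2\lambda\bar F(y))$ thus has $K(x,\cdot)$-mass at most $c_1w/2$. Integrating over the rest of $\mathcal A_x$, and then over $x$, gives
$$H_n(w)\ge cw^2\,\mathrm E\big[\min\{n,1/\bar F(W)\};W>0\big]=cw^2\int_0^\varrho\min\{n,1/u\}\,du\ge cw^2L$$
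for large $n$.

For exponential service of rate $\mu$, the workload has density $\varrho(\mu-\lambda)e^{-(\mu-\lambda)y}$ on $(0,\infty)$. Because $y'\le y+S$, we get $q\le Ce^{(\mu-\lambda)y}$. Hence
$$H_n(w)\le Cw^2\,\mathrm E\min\{n,e^{(\mu-\lambda)W}\}\le Cw^2L.$$
Both assertions now follow as in the proof of Theorem 3. □

**Remark 1.** The proof explains the logarithm. An exceptionally long wait tends to be followed by another, a coincidence that independent data rarely produce. Each halving of $\bar F$ adds at least order $(k/n)^2$ to $H_n$, and order $\log n$ halvings occur before the truncation at $n$.

## 6. Practical Implications

Consider any procedure that uses only the times and outputs of the $k$ nearest neighbors. Its probability of any outcome differs from the corresponding probability for independent data by at most $\Delta_{n,k}$. Below the thresholds, consistency in probability, limiting distributions, and asymptotic coverage therefore transfer without further argument. This includes quantile estimators, difference-based variance estimators, and rules that select a smaller neighborhood from among the $k$ points.

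The familiar neighborhood sizes for Lipschitz and twice-differentiable response surfaces have orders $n^{2/3}$ and $n^{4/5}$. At these sizes the neighbors come from distinct replications with probability tending to zero. Nevertheless, for the gamma queues of Theorem 3 they are asymptotically independent exactly when $\alpha>1/4$ and $\alpha>3/8$, respectively. When only an indicator such as $\mathbf 1\{Y\le y_0\}$ is used, Theorem 2 restores the full range $k=o(n)$ under its assumptions.

Above a threshold, *some* statistic of the neighbors reveals the dependence. This does not mean that their average is inconsistent. Our results also do not cover procedures that use replication labels, such as leave-one-replication-out cross-validation.

## 7. Conclusions

The condition $k/n\to0$ does not make the nearest neighbors asymptotically independent. For Markovian outputs with bounded conditional arrival rates, independence is governed by the truncated pair quantity $H_n$. Evaluating it gives exact growth conditions for initially empty single-server queues with gamma or deterministic service. It also shows that $n/\sqrt{\log n}$ is the largest threshold possible in a stationary $M/G/1$ queue.

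The lower bound (5) does not require the Markov property. Matching upper bounds for continuous outputs in queueing networks remain open, as does the limiting value of $\Delta_{n,k}$ when $k$ is proportional to the threshold.

## Appendix. Proof of Lemma 4

The bound on the atom follows from the probability of no arrivals. For the density, we use the following consequence of Wright's (1935) asymptotic formula for the generalized Bessel function. For each $v_0>0$, uniformly in $v\ge v_0$,
$$\Omega(v)\equiv\sum_{j\ge1}\frac{v^j}{j!\,\Gamma(j\alpha)}\asymp v^{(1-b)/2}\exp\big\{(1+\alpha)\alpha^{-b}v^{1-b}\big\}. \tag{12}$$

Decompose the event $\{W(t)>0\}$ according to the start $s$ of the current busy period and the number $j$ of arrivals in $(s,t)$. With $x=\Lambda(t)-\Lambda(s)$ and $r=y+t-s$, this gives
$$f_t(y)=\int_0^t\lambda(s)\Pr\{W(s)=0\}\,e^{-x}\sum_{j\ge0}\frac{x^j}{j!}\,p_j\,g_{(j+1)\alpha}(r)\,ds. \tag{13}$$
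Here $p_j=p_j(s,t,r)$ is the probability that none of the $j$ arrivals finds the server idle, given that the $j+1$ service times total $r$. In particular, $p_0=1$. We will use
$$c\le\Pr\{W(s)=0\}e^{-x}\le1,\qquad y\le r\le y+T,\qquad\int_0^t\lambda(s)\frac{x^j}{j!}\,ds=\frac{\Lambda(t)^{j+1}}{(j+1)!}.$$

Replacing $p_j$ by one gives
$$f_t(y)\le y^{-1}e^{-y}\,\Omega\big(\Lambda(t)(y+T)^\alpha\big).$$
Because $\alpha(1-b)=b$ and $(y+T)^b\le y^b+T^b$, Equation (12) yields the required upper bound.

For the lower bound, let $y\ge\max\{1,2T\}$ and $1\le j\le y$. No arrival in $(s,t)$ finds the server idle if the first service time exceeds $T$. Given the total $r$, that service time is distributed as $rS/(S+S')$, where $S'$ is an independent gamma variable of shape $j\alpha$. It exceeds $T$ whenever $S>4\alpha T$ and $S'\le2\alpha r$. Markov's inequality therefore gives
$$p_j\ge\tfrac12\Pr\{S>4\alpha T\}.$$

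For every shape $\beta>0$ and every $r\ge1$, we have $g_\beta(r)\le1$. Even with $p_j$ replaced by one, the terms with $j>y$ in (13) thus total at most
$$\sum_{j>y}\frac{\Lambda(T)^{j+1}}{(j+1)!}\le Ce^{-2y}.$$
It follows that
$$f_t(y)\ge c\,y^{-1}e^{-y}\,\Omega\big(\Lambda(t)y^\alpha\big)-Ce^{-2y}.$$
By (12), this gives the required lower bound for all $y\ge y_0$, where $y_0$ does not depend on $t$. For $0<y\le y_0$, the term $j=0$ in (13) gives
$$f_t(y)\ge c\int_{\tau_0/4}^{\tau_0/2}g_\alpha(y+u)\,du\ge c.\qquad\square$$
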